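\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\mm}{\operatorname{M}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\A}{\mathbf A}
\newcommand{\cc}{\mathbf c}
\newcommand{\tup}{\mathbf p}
\newcommand{\Id}{\mathbf I}
\newcommand{\capa}{\mathbf{cap}}
\newcommand{\cone}{\mathcal C}
\newcommand{\spec}{\mathcal S}

\begin{document}
\title{Gaps in the capacities of integral quiver representations and in the Anantharam-Jog-Nair constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chindris and Derksen wrote the best constant in the Anantharam-Jog-Nair inequality as $-\frac12\log$ of the capacity of a quiver datum, and showed that this capacity is positive exactly for semi-stable data.

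In this paper, we prove lower bounds, uniform in all dimensions, for data with integer matrices and integer exponents. Such a datum has capacity $0$, $1$, or more than $e^{1/7}$. If it is simple and has at least two independent inputs, its capacity is at least $4$, and the Entropy Power inequality attains this value. Moreover, $4$ is the smallest limit point of the set of all these capacities: only finitely many values lie below $4-\theta$ for each $\theta>0$, while Young's inequality gives infinitely many values below $4$.

As an application, the capacity of a completely positive operator with square integer Kraus operators is $0$, $1$, or at least $2$. This is sharp in every dimension, and it refines the lower bound $1$ for non-zero capacities due to Mai and Speicher.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\subsection{Motivation}
An \emph{AJN-datum} $(\A,\cc,\tup)$ consists of matrices $A_{ij}\in\RR^{n_j\times d_i}$ and positive integers $c_i$, $p_j$, for $i\in[k]$ and $j\in[m]$, such that each $A_j=[A_{1j}\ldots A_{kj}]$ has rank $n_j$ and $\sum_i c_id_i=\sum_jp_jn_j$. Its \emph{AJN-constant} $\mm(\A,\cc,\tup)$ is the least $C$ such that
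$$
\sum_{i=1}^k c_ih(X_i)\leq\sum_{j=1}^m p_jh(A_jX)+C
$$
whenever $X=(X_1,\ldots,X_k)$ has independent components $X_i\in\RR^{d_i}$ with finite entropies and second moments. The datum is \emph{feasible} if this constant is finite. Anantharam, Jog, and Nair \cite{AJN} proved that Gaussians suffice to compute it, and Chindris and Derksen \cite{CD23} recognized the resulting expression as the capacity of a quiver datum:
\begin{equation}\label{cap-eqn}
e^{-2\mm(\A,\cc,\tup)}=\capa(\A,\cc,\tup)=\inf_{\Sigma_i\succ0}\frac{\prod_j\det\big(\sum_iA_{ij}\Sigma_iA_{ij}^T\big)^{p_j}}{\prod_i\det(\Sigma_i)^{c_i}}.
\end{equation}

By \cite[Theorem 1]{CD23}, semi-stable data have positive capacity. We ask how far this can be improved. For real matrices it cannot, since rescaling $\A$ produces every positive number. The classical examples, however, are \emph{integral}, by which we mean that the $A_{ij}$ also have integer entries. One is the Entropy Power inequality on the line, in the form
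\begin{equation}\label{epi-eqn}
h(X_1)+h(X_2)\leq2h(X_1+X_2)-\log2,
\end{equation}
whose capacity is $4$. Another, with $k=1$ and $d_1=2$, is the entropic form of the sharp Young inequality \cite{Bec,BL}. For integers $c\geq3$, it reads
\begin{equation}\label{young-eqn}
c\,h(X,Y)\leq(c-1)h(X)+(c-1)h(Y)+2h(X+Y)-\tfrac12\log y_c,
\end{equation}
where
$$
y_c=\frac{4(c-1)^{2c-2}}{c^c(c-2)^{c-2}}.
$$
The capacities $y_c$ start at $64/27$ and tend to $4$ from below. We will see that capacities of integral data accumulate nowhere below $4$, however large the dimensions and the exponents are.

\subsection{Our results}
A collection of subspaces $U_i\subseteq\RR^{d_i}$ is \emph{critical} if
$$
\sum_ic_i\dim U_i=\sum_jp_j\dim\Big(\sum_iA_{ij}U_i\Big).
$$
A feasible datum is \emph{simple} if only the zero collection and the full collection are critical. By splitting repeatedly along rational critical collections, a feasible integral datum can be put in block triangular form over $\ZZ$, with diagonal blocks that cannot be split further in this way. We call these blocks its \emph{factors} (see Section \ref{back-sec}). A factor is \emph{trivial} if it involves a single scalar variable and all its maps are $\pm1$. Its inequality is then the identity $(\sum_jp_j)h(X)=\sum_jp_jh(\pm X)$.

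Let $\spec$ be the set of capacities of all feasible integral AJN-data, with no restriction on $k$, $m$, the dimensions, or the integer exponents.

\begin{theorem}\label{main-thm}
Let $(\A,\cc,\tup)$ be a feasible integral AJN-datum.
\begin{enumerate}
\item (\textbf{The first gap}) If all its factors are trivial then $\mm(\A,\cc,\tup)=0$. Otherwise $\mm(\A,\cc,\tup)<-1/14$. Thus $\spec\subseteq\{1\}\cup(e^{1/7},\infty)$.
\smallskip

\item (\textbf{Extremality of the Entropy Power inequality}) If the datum is simple and $k\geq2$, or more generally if one of its factors involves at least two of the $X_i$, then
$$
\capa(\A,\cc,\tup)\geq4,\quad\text{that is,}\quad\mm(\A,\cc,\tup)\leq-\log2.
$$
Equality holds for the simple datum of $(\ref{epi-eqn})$.
\smallskip

\item (\textbf{The first limit point}) The set $\spec\cap[1,4-\theta]$ is finite for every $\theta>0$, and $\spec\cap[1,4)$ is infinite. Hence $4$ is the smallest limit point of $\spec$.
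\end{enumerate}
\end{theorem}

Part (2) remains valid on quivers with multiple arrows. Applied to a double cover, it gives a sharp gap for Gurvits' capacity $\capa(T)=\inf_{X\succ0}\det T(X)/\det X$.

\begin{theorem}\label{op-thm}
Let $T(X)=\sum_aA_aXA_a^T$ for finitely many matrices $A_a\in\ZZ^{n\times n}$. Then
$$
\capa(T)\in\{0,1\}\cup[2,\infty),
$$
and the value $2$ occurs for every $n$. Moreover, $\capa(T)=1$ if and only if there are $g,g'\in\GL(n,\ZZ)$ such that the matrix of linear forms $g(\sum_ax_aA_a)g'$ is upper triangular, with each diagonal entry equal to $\pm x_a$ for some $a$.
\end{theorem}

The closest earlier result is that of Mai and Speicher \cite[Theorem 1.3]{MS}. They proved that a non-zero $\capa(T)$ is at least $1$, improving the bound $n^{-2n}$ of \cite[Theorem 2.18]{GGOW}. They also showed that $\sum_aA_a\otimes s_a$, for free standard semicircular elements $s_a$, has Fuglede-Kadison determinant $e^{-1/2}\capa(T)^{1/2n}$. Theorem \ref{op-thm} therefore answers the analogue of Lehmer's question for these elements: the next value after $e^{-1/2}$ is $2^{1/2n}e^{-1/2}$.

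For $k=1$, the inequality $\mm\leq0$ follows by Riemann sums from the discrete inequality of Christ, Demmel, Knight, Scanlon, and Yelick \cite[Theorem 1.3]{CDKSY}. A discrete analogue of the AJN inequality is studied in \cite{LN}. We regard the bound $\capa\geq1$ as background; our contribution concerns the values above $1$. We do not determine the second smallest element of $\spec$, which lies in $(e^{1/7},64/27]$.

The proofs vary the exponents while keeping the matrices fixed. For integral data, the logarithm of the capacity is concave and non-negative on a polyhedral cone of weights. Theorem \ref{wall-thm} bounds it below by an entropy function along suitable segments joining two walls of this cone. The bound $4$ then comes from $t(1-t)\leq1/4$.

\section{Background on Quiver Invariant Theory}\label{back-sec}
For matrices, $\langle X,Y\rangle=\tr(X^TY)$ and $\|X\|^2=\langle X,X\rangle$. Let $Q$ be a bipartite quiver with sources $v_1,\ldots,v_k$ and sinks $w_1,\ldots,w_m$. Each arrow $a$ goes from a source $ta$ to a sink $ha$, and multiple arrows are allowed. A representation $V$ is given by spaces $V(v_i)=\RR^{d_i}$, $V(w_j)=\RR^{n_j}$ and matrices $V(a)$. We discard the vertices at which $V$ is zero. We call $V$ \emph{integral} if the $V(a)$ are integer matrices, and \emph{surjective} if every $V(w_j)$ is spanned by the images of the arrows.

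A \emph{weight} is a real function $\sigma$ on the vertices. We write $c_i=\sigma(v_i)$, $p_j=-\sigma(w_j)$, $p_{ha}=-\sigma(ha)$, and $\sigma(U)=\sum_x\sigma(x)\dim U(x)$ for a representation $U$.

\subsection{The capacity as a function of the weight}
For $V$ surjective and a tuple $\Sigma$ of positive definite matrices at the sources, put $M_j(\Sigma)=\sum_{ha=w_j}V(a)\Sigma_{ta}V(a)^T$ and
$$
F_V(\sigma;\Sigma)=\sum_jp_j\log\det M_j(\Sigma)-\sum_ic_i\log\det\Sigma_i,\qquad\varphi_V(\sigma)=\inf_\Sigma F_V(\sigma;\Sigma).
$$
As an infimum of linear functions, $\varphi_V$ is concave and positively homogeneous, hence superadditive. It is unchanged by base changes of determinant $\pm1$.

We regard an AJN-datum as the representation $V=(A_{ij})$ of the complete bipartite quiver, so that $\capa(\A,\cc,\tup)=e^{\varphi_V(\sigma)}$ by $(\ref{cap-eqn})$. For integer weights, the quiver capacity of \cite{CD21,CD23} is $\capa(V,\sigma)=e^{\varphi_V(\sigma)}\prod_ic_i^{c_id_i}$. We need the decomposition formula of \cite[Theorem 1(4)]{CD23} for real weights.

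\begin{lemma}\label{dec-lemma}
Let $V$ be surjective and in block upper triangular form with respect to a surjective subrepresentation $U$. Assume that $\sigma(V)=0$ and all $p_j\geq0$. If $\sigma(U)>0$ then $\varphi_V(\sigma)=-\infty$. If $\sigma(U)=0$ then $\varphi_V(\sigma)=\varphi_U(\sigma)+\varphi_{V/U}(\sigma)$.
\end{lemma}

\begin{proof}
As $\epsilon\to0$, we have
$$
F_V(\sigma;\Sigma'\oplus\epsilon\Sigma'')=F_U(\sigma;\Sigma')+F_{V/U}(\sigma;\Sigma'')+\sigma(U)\log\epsilon+O(\epsilon).
$$
This gives the first claim and one inequality in the second. Conversely, given $\Sigma$, let $\Sigma_i''$ be the lower right block of $\Sigma_i$ and $\Sigma_i'$ its Schur complement. The lower right block of $M_j(\Sigma)$ is $M_j(\Sigma'')$. Since $\Sigma_i\succeq\Sigma_i'\oplus0$, the Schur complement of that block dominates $M_j(\Sigma')$. Hence $F_V(\sigma;\Sigma)\geq F_U(\sigma;\Sigma')+F_{V/U}(\sigma;\Sigma'')$.
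\end{proof}

In particular, $\varphi_{V\oplus V}(\sigma)=2\varphi_V(\sigma)$. Writing Hermitian matrices as real matrices of twice the size, we see that allowing Hermitian $\Sigma_i$, as in \cite{GGOW,MS}, does not change the infimum.

\subsection{Semi-stability of integral representations}
Let $V$ be integral and surjective. Let $\cone(V)$ be the set of weights with all $c_i,p_j\geq0$, $\sigma(V)=0$, and $\sigma(U)\leq0$ for all subrepresentations $U$ defined over $\QQ$. It is a pointed polyhedral cone.

Call a subrepresentation \emph{admissible} if it is defined over $\QQ$, surjective, and different from $0$ and $V$. Only admissible $U$ need to be tested above, because replacing $U$ by the subrepresentation generated by its source spaces does not lower $\sigma(U)$. We will use the following observation.
\begin{itemize}
\item[$(*)$] If $\sigma$ is on the boundary of $\cone(V)$ within the hyperplane $\sigma(V)=0$, and all $p_j>0$, then $\sigma(U)=0$ for some admissible $U$.
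\end{itemize}
Indeed, the only other possibility is that some $c_i=0$, and then the remaining sources generate such a $U$.

We say that $(V,\sigma)$ is \emph{$\QQ$-stable} if all $c_i,p_j>0$, $\sigma(V)=0$, and $\sigma(U)<0$ for all admissible $U$. The last inequality then holds for all rational $U\neq0,V$. Simple integral AJN-data are $\QQ$-stable.

A rational subspace of $\RR^d$ is spanned by part of a basis of $\ZZ^d$. So for admissible $U$, unimodular base changes put $V$ in block triangular form with $U$ and $V/U$ integral. If $\sigma\in\cone(V)$ has all $c_i,p_j>0$, we can split along admissible subrepresentations of weight zero until all diagonal blocks $V_l$ are $\QQ$-stable. These are the \emph{factors} of $V$, and Lemma \ref{dec-lemma} gives
\begin{equation}\label{fac-eqn}
\varphi_V(\sigma)=\sum_l\varphi_{V_l}(\sigma).
\end{equation}
The same lemma shows that the weight of a feasible integral datum belongs to $\cone(V)$.

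A labelling $\ell$ of the arrows by elements of $\ZZ/L$ defines a \emph{cover} of $Q$, with vertices $(x,r)$ and arrows $(a,r):(ta,r)\to(ha,r+\ell(a))$ for $r\in\ZZ/L$. The pull-backs $\widetilde V$ of $V$ and $\widetilde\sigma$ of $\sigma\in\cone(V)$ satisfy
\begin{equation}\label{cover-eqn}
\varphi_{\widetilde V}(\widetilde\sigma)\leq L\,\varphi_V(\sigma)\quad\text{and}\quad\widetilde\sigma\in\cone(\widetilde V).
\end{equation}
For the first claim, pull back $\Sigma$. For the second, note that $\widetilde\sigma(U+U')+\widetilde\sigma(U\cap U')=\widetilde\sigma(U)+\widetilde\sigma(U')$. So there is a largest rational subrepresentation maximizing $\widetilde\sigma$. It is $\ZZ/L$-invariant, hence pulled back from $V$, and its weight is at most zero.

The next proof uses the induction over extreme points from \cite{BCCT,CDKSY}.

\begin{proposition}\label{one-prop}
If $V$ is integral and surjective then $\varphi_V\geq0$ on $\cone(V)$.
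\end{proposition}

\begin{proof}
An injective labelling gives a cover without multiple arrows, so by $(\ref{cover-eqn})$ we may assume that $Q$ has none. We use induction on the total dimension of $V$. By superadditivity, we may assume that $\sigma\neq0$ spans an extreme ray of $\cone(V)$.

If $Q$ has at least three vertices, the hyperplane $\sigma(V)=0$ has dimension at least two, so $\sigma$ is a boundary point. If some $p_j=0$, delete $w_j$ and use induction. Otherwise use $(*)$, Lemma \ref{dec-lemma}, and induction. If $Q$ has two vertices, then $V$ is a single surjective matrix $A$. A non-zero kernel would have positive weight. So $A$ is invertible and $\varphi_V(\sigma)=2p_1\log|\det A|\geq0$.
\end{proof}

\subsection{Geometric quiver data}
In our normalization, $(B,\sigma)$ is \emph{geometric} if
$$
\sum_{ha=w_j}B(a)B(a)^T=\Id\ \text{ for all }j,\qquad\sum_{ta=v_i}p_{ha}B(a)^TB(a)=c_i\Id\ \text{ for all }i.
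$$
For any symmetric matrices $Z_x$ at the vertices, these equations give
\begin{equation}\label{moment-eqn}
\sum_ap_{ha}\big\langle Z_{ha}B(a)-B(a)Z_{ta},B(a)\big\rangle=-\sum_x\sigma(x)\tr Z_x.
\end{equation}
Applied to the orthogonal projections $P_x$ onto a subrepresentation $U$ of $B$, this becomes
\begin{equation}\label{cut-eqn}
\sum_ap_{ha}\|P_{ha}B(a)(\Id-P_{ta})\|^2=-\sigma(U).
\end{equation}
The following lemma plays the role of the semi-simple degenerations in \cite{CD23}.

\begin{lemma}\label{model-lemma}
If $\varphi_V(\sigma)>-\infty$, there is a geometric datum $(B,\sigma)$, of the same dimension vector, with the following properties. Every dimension vector of a subrepresentation of $V$ is that of a subrepresentation of $B$. For every weight $\tau$ and all positive definite tuples $\Sigma',\Sigma''$,
\begin{equation}\label{model-eqn}
\varphi_V(\sigma+\tau)+\varphi_V(\sigma-\tau)-2\varphi_V(\sigma)\leq F_B(\sigma+\tau;\Sigma')+F_B(\sigma-\tau;\Sigma'').
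\end{equation}
\end{lemma}

\begin{proof}
The representation $B_\Sigma(a)=M_{ha}(\Sigma)^{-1/2}V(a)\Sigma_{ta}^{1/2}$ is isomorphic to $V$ and satisfies the first geometric equation, so its entries are bounded by one. For every weight $\sigma'$,
$$
F_V(\sigma';\Sigma^{1/2}\Sigma'\Sigma^{1/2})=F_V(\sigma';\Sigma)+F_{B_\Sigma}(\sigma';\Sigma').
$$
Let $B$ be a limit point of $B_\Sigma$ along a minimizing sequence for $F_V(\sigma;\cdot)$. Adding the identities for $\sigma'=\sigma\pm\tau$ and passing to the limit gives $(\ref{model-eqn})$. The identity for $\sigma'=\sigma$ gives $F_B(\sigma;\cdot)\geq0=F_B(\sigma;\Id)$. The derivative at $\Id$ therefore vanishes, which is the second geometric equation. Subrepresentations pass to the limit by compactness of Grassmannians.
\end{proof}

We call $B$ a \emph{geometric model} of $(V,\sigma)$.

\section{The capacity between two walls}
\subsection{Pairs of subspaces}
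Fix $t\in(0,1)$ and put $\alpha=1/t$ and $\beta=1/(1-t)$, so that $\alpha+\beta=\alpha\beta$. Let $U_0,U_1$ be subspaces of a Euclidean space $H$, with orthogonal projections $P_0,P_1$. Set
$$
J=P_0-P_1,\qquad K=P_0+P_1-\Id,\qquad\rho=|K|.
$$
By the theorem on principal angles (see \cite{Hal}), $H$ is an orthogonal sum of lines and planes invariant under $P_0$ and $P_1$. Each plane meets $U_0$ and $U_1$ in two lines, and $\rho\in(0,1)$ is the cosine of their angle. On a line, $\rho=0$ if the line lies in exactly one of $U_0,U_1$, and $\rho=1$ otherwise. In particular, $\rho$ commutes with $P_0$ and $P_1$, and $J^2=\Id-\rho^2$.

The function $\gamma\mapsto\gamma/\sqrt{(\alpha-\gamma)(\beta-\gamma)}$ is an increasing diffeomorphism of $[0,1]$. So there is a unique function $\gamma$ of the operator $\rho$, with spectrum in $[0,1]$, such that
\begin{equation}\label{gamma-eqn}
\gamma^2=\rho^2(\alpha-\gamma)(\beta-\gamma).
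\end{equation}
Our test matrix is
$$
X=\alpha P_0-\beta P_1-\gamma J.
$$
A \emph{morphism} from $(H,U_0,U_1)$ to $(H',U_0',U_1')$ is a linear map $B$ with $BU_0\subseteq U_0'$ and $BU_1\subseteq U_1'$. If $Y$ and $Y'$ are corresponding operators on $H$ and $H'$, we write $\partial Y=Y'B-BY$.

\begin{lemma}\label{pair-lemma}
One can attach to each triple $(H,U_0,U_1)$ a symmetric operator $Z$ so that
$$
\tr X=\alpha\dim U_0-\beta\dim U_1,\qquad\tr Z=\alpha^2\dim U_0+\beta^2\dim U_1,
$$
and $\|\partial X\|^2\leq\langle\partial Z,B\rangle$ for every morphism $B$.
\end{lemma}

\begin{proof}
Define
\begin{align*}
G_0&=(1-\gamma/\alpha)P_0,&G_1&=(1-\gamma/\beta)P_1,&S&=\Id-G_0-G_1,\\
D_0&=(1-\gamma/\alpha)(\Id-P_0),&D_1&=(1-\gamma/\beta)(\Id-P_1),&R&=\Id-D_0-D_1.
\end{align*}
(Such decompositions of the identity are used to discriminate two quantum states unambiguously \cite{JS}.) Then $R+S=\gamma$ and
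\begin{equation}\label{X-eqn}
X=\alpha G_0-\beta G_1=(\alpha-\beta)\Id-\alpha D_0+\beta D_1.
\end{equation}
On each plane, $R$ and $S$ have trace $\gamma$, and they have determinant zero by $(\ref{gamma-eqn})$. On the lines, $R=P_0P_1$ and $S=(\Id-P_0)(\Id-P_1)$. Hence $R,S\succeq0$. On each plane, $X$ has trace $\alpha-\beta$ and determinant $-(\alpha-\gamma)(\beta-\gamma)(1-\rho^2)=-\alpha\beta(1-\gamma)$. Therefore
\begin{equation}\label{CH-eqn}
X^2=(\alpha-\beta)X+\alpha\beta(\Id-\gamma),
\end{equation}
and this also holds on the lines. Set $Z=X^2+2\alpha\beta R$. By $(\ref{CH-eqn})$, its trace on each plane is $\alpha^2+\beta^2$. On the lines, $X=\alpha P_0-\beta P_1$ and $Z=\alpha^2P_0+\beta^2P_1$. This proves the trace formulas.

From $(\ref{X-eqn})$ and $(\ref{CH-eqn})$ we obtain $X^2+\alpha\beta R=\alpha^2G_0+\beta^2G_1$, as well as
$$
\beta R-\alpha\Id+X=-(\alpha+\beta)D_0,\qquad\alpha R-\beta\Id-X=-(\alpha+\beta)D_1.
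$$
Write $\{Y',Y\}=\tr(B^TY'BY)$. Then
\begin{align*}
\tfrac12\big(\langle\partial Z,B\rangle-\|\partial X\|^2\big)&=\alpha\beta\{R',\Id\}-\{\Id,X^2+\alpha\beta R\}+\{X',X\}\\
&=\alpha\beta\{R',S\}+\alpha\{\beta R'-\alpha\Id+X',G_0\}+\beta\{\alpha R'-\beta\Id-X',G_1\}.
\end{align*}
The last two terms vanish, since $D_0'BG_0=D_1'BG_1=0$ for a morphism. The first is non-negative, since $R',S\succeq0$.
\end{proof}

To let the weights of the sinks vary, we also need a truncated test matrix. For $0<\eta\leq1/4$, let $\widehat\gamma=\max(\gamma,\eta)$ and $\widehat X=\alpha P_0-\beta P_1-\widehat\gamma J$. Checking on lines and planes gives
\begin{equation}\label{hat-eqn}
\tr\widehat X=(\alpha-\eta)\dim U_0-(\beta-\eta)\dim U_1.
\end{equation}

\begin{lemma}\label{trunc-lemma}
Let $0<t_0\leq t\leq1-t_0$. There is a constant $C$, depending only on $t_0$, such that every morphism $B$ satisfies
$$
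\|\partial\widehat X\|^2\leq\|\partial X\|^2+C\sqrt\eta\,\kappa^2\quad\text{and}\quad|\langle\partial\widehat X,B\rangle|\leq C\eta^{-1}\kappa^2,
$$
where $\kappa^2=\|\partial P_0\|^2+\|\partial P_1\|^2$.
\end{lemma}

\begin{proof}
All constants below depend only on $t_0$. The blocks of $B$ between the eigenspaces of $\rho$ and $\rho'$ are morphisms, and the squared norms and inner products in the statement are sums over these blocks. So we may assume that $\rho$ and $\rho'$ are scalars. Note that $\rho\mapsto\gamma$ is uniformly bi-Lipschitz and fixes $0$.

For $l=0,1$ we have $\partial P_l=P_l'B(\Id-P_l)$, hence $\langle\partial P_l,B\rangle=\|\partial P_l\|^2$. The identity $(\rho'^2-\rho^2)B=K'(\partial K)+(\partial K)K$ gives $|\rho'-\rho|\,\|B\|\leq\|\partial K\|$, so
\begin{equation}\label{lip-eqn}
|\gamma'-\gamma|\,\|B\|\leq C\kappa.
\end{equation}
With $W=\alpha\,\partial P_0-\beta\,\partial P_1$, we have
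\begin{equation}\label{dX-eqn}
\partial X=W-(\gamma'-\gamma)BJ-\gamma'\partial J,\qquad\partial\widehat X=W-(\widehat\gamma'-\widehat\gamma)BJ-\widehat\gamma'\partial J.
\end{equation}
Since $|\widehat\gamma'-\widehat\gamma|\leq|\gamma'-\gamma|$, every term here has norm at most $C\kappa$.

We prove the first inequality. If $\min(\gamma,\gamma')\geq\eta$ then $\partial\widehat X=\partial X$. If $\min(\gamma,\gamma')<\eta$ and $\max(\gamma,\gamma')\geq\sqrt\eta$, then $|\gamma'-\gamma|\geq\sqrt\eta/2$. In this case $(\ref{lip-eqn})$ gives $\|\partial\widehat X-\partial X\|\leq2\eta\|B\|\leq C\sqrt\eta\,\kappa$, which suffices.

Finally, suppose that $\gamma,\gamma'<\sqrt\eta$. We have $\langle\partial P_0,BJ\rangle=-\langle\partial P_0,P_0'P_1'BP_1\rangle$, and the operator norm of $P_0'P_1'$ is at most $\rho'\leq C\sqrt\eta$. The same applies to $\partial P_1$, so $|\langle W,BJ\rangle|\leq C\sqrt\eta\,\kappa\|B\|$. By $(\ref{lip-eqn})$ and $(\ref{dX-eqn})$,
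$$
\|\partial X\|^2=\|W\|^2+(\gamma'-\gamma)^2\|BJ\|^2+O(\sqrt\eta\,\kappa^2).
$$
The same formula holds with hats, and its middle term is then no larger. This proves the first inequality.

For the second, $(\ref{dX-eqn})$ gives
$$
\langle\partial\widehat X,B\rangle=-(\widehat\gamma'-\widehat\gamma)\langle B,BJ\rangle+O(\kappa^2).
$$
If $\widehat\gamma'\neq\widehat\gamma$ then $\rho+\rho'\geq\eta/C$. So in all cases $|\widehat\gamma'-\widehat\gamma|\leq C\eta^{-1}|\rho^2-\rho'^2|$. Using $(\rho^2-\rho'^2)B=J'(\partial J)+(\partial J)J$ and $J'B=\partial J+BJ$, we find
$$
(\rho^2-\rho'^2)\langle B,BJ\rangle=\langle\partial J,(\partial J)J\rangle+2(1-\rho^2)\langle\partial J,B\rangle=O(\kappa^2).
$$
This finishes the proof.
\end{proof}

\subsection{An entropy lower bound}

\begin{theorem}\label{wall-thm}
Let $V$ be integral and surjective, let $\sigma_0,\sigma_1\in\cone(V)$, and let $U_0,U_1$ be rational subrepresentations with $\sigma_0(U_0)=\sigma_1(U_1)=0$. Put $b_0=-\sigma_1(U_0)$ and $b_1=-\sigma_0(U_1)$. For $0<t<1$, put
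$$
\sigma_t=(1-t)\sigma_0+t\sigma_1,\qquad g(t)=b_0\,t\log\frac1t+b_1(1-t)\log\frac1{1-t}.
$$
\begin{enumerate}
\item If $\sigma_0$ and $\sigma_1$ agree on the sinks then $\varphi_V(\sigma_t)\geq g(t)$.
\item For every $\zeta>0$ there is an $\epsilon>0$, depending only on $\zeta$, with the following property. If $|\sigma_1(w)-\sigma_0(w)|\leq\epsilon\min(|\sigma_0(w)|,|\sigma_1(w)|)$ at every sink $w$, then
$$
\varphi_V(\sigma_t)\geq g(t)-\zeta(b_0+b_1).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
The function $f(t)=\varphi_V(\sigma_t)$ is concave, and non-negative by Proposition \ref{one-prop}. So it is continuous on $(0,1)$. Write
$$
D^2f(t)=\limsup_{s\to0}\frac{f(t+s)+f(t-s)-2f(t)}{s^2}.
$$
We will use the classical fact that a continuous function with $D^2\leq0$ on an interval is concave.

Fix $t$, let $\tau=\sigma_1-\sigma_0$, and let $p_j=-\sigma_t(w_j)$. Let $B$ be a geometric model of $(V,\sigma_t)$. Given symmetric matrices $X_x$ at all vertices, set $Y_{w_j}=\sum_{ha=w_j}B(a)X_{ta}B(a)^T$ and $Y_{v_i}=X_{v_i}$. Expanding to second order and using the geometric equations, we get
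$$
F_B(\sigma_t+s\tau;e^{-sX})=\frac{s^2}2\sum_ap_{ha}\|Y_{ha}B(a)-B(a)X_{ta}\|^2+s^2\sum_x\tau(x)\tr Y_x+O(s^3).
$$
The matrix $Y_{w_j}$ minimizes $Y\mapsto\sum_{ha=w_j}\|YB(a)-B(a)X_{ta}\|^2$. Hence $(\ref{model-eqn})$ yields
\begin{equation}\label{hess-eqn}
D^2f(t)\leq\sum_ap_{ha}\|X_{ha}B(a)-B(a)X_{ta}\|^2+2\sum_x\tau(x)\tr Y_x.
\end{equation}
Choose subrepresentations of $B$ with the dimension vectors of $U_0$ and $U_1$. They give a pair of subspaces at each vertex, and every $B(a)$ is a morphism.

\smallskip\noindent
(1) Take for $X_x$ the matrices of Lemma \ref{pair-lemma}. By that lemma and $(\ref{moment-eqn})$, the first sum in $(\ref{hess-eqn})$ is at most
$$
-\alpha^2\sigma_t(U_0)-\beta^2\sigma_t(U_1)=\alpha b_0+\beta b_1.
$$
Since $\tau$ vanishes on the sinks, the second sum equals $\alpha\tau(U_0)-\beta\tau(U_1)=-\alpha b_0-\beta b_1$. So $D^2f(t)\leq-\alpha b_0-\beta b_1=g''(t)$, and $f-g$ is concave on $(0,1)$. Its lower limits at $0$ and $1$ are non-negative, so $f\geq g$.

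\smallskip\noindent
(2) Choose $t_0\in(0,1/4)$, depending only on $\zeta$, so that $g(t)\leq\frac\zeta2(b_0+b_1)$ for $t\notin(t_0,1-t_0)$. For such $t$ we have $f-g\geq-\frac\zeta2(b_0+b_1)$. For the remaining $t$, use the matrices $\widehat X_x$ in $(\ref{hess-eqn})$. Then
$$
\tr\widehat X_{w_j}-\tr Y_{w_j}=\sum_{ha=w_j}\langle\partial\widehat X,B(a)\rangle\quad\text{and}\quad|\tau(w_j)|\leq\epsilon p_j.
$$
By $(\ref{cut-eqn})$, the numbers $\kappa_a$ attached to the morphisms $B(a)$ satisfy $\sum_ap_{ha}\kappa_a^2=b_0t+b_1(1-t)$. So Lemma \ref{trunc-lemma}, equation $(\ref{hat-eqn})$, and the computation in (1) give
$$
D^2f(t)\leq g''(t)+\big(C\sqrt\eta+2\eta+2C\epsilon/\eta\big)(b_0+b_1).
$$
Choose $\eta$ and then $\epsilon$ so that the coefficient of $b_0+b_1$ is at most $\zeta$. Then $f-g+\frac\zeta2(b_0+b_1)t(1-t)$ is concave on $[t_0,1-t_0]$ and at least $-\frac\zeta2(b_0+b_1)$ at the endpoints. The claim follows.
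\end{proof}

\section{Stable quiver data of small capacity}
In Propositions \ref{two-prop}, \ref{gap-prop}, and \ref{bound-prop}, the representation $V$ is integral and surjective, $\sigma$ is an \emph{integer} weight, and $(V,\sigma)$ is $\QQ$-stable. Thus $\sigma(U)\leq-1$ for every admissible $U$.

\subsection{Data with at least two sources}

\begin{proposition}\label{two-prop}
If $V$ is non-zero at two or more sources then $\varphi_V(\sigma)\geq\log4$.
\end{proposition}

\begin{proof}
Let $\tau(v_1)=d_2$, $\tau(v_2)=-d_1$, and $\tau=0$ elsewhere. The line $\sigma+\RR\tau$ meets $\cone(V)$ in a bounded segment $[\sigma_0,\sigma_1]$. By stability, $\sigma=\sigma_t$ for some $0<t<1$. By $(*)$, there are admissible $U_0,U_1$ with $\sigma_0(U_0)=\sigma_1(U_1)=0$. Then $b_0t=-\sigma(U_0)\geq1$ and $b_1(1-t)=-\sigma(U_1)\geq1$. Theorem \ref{wall-thm}(1) gives
\[
\varphi_V(\sigma)\geq\log\frac1{t(1-t)}\geq\log4.\qedhere
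\]
\end{proof}

\subsection{Data with one source}
Now let $V$ have one source $v$, of dimension $d$ and weight $c$, and one map $A_j$ to each sink. If $d=1$ then $e^{\varphi_V(\sigma)}=\prod_jA_j^{2p_j}$. This is $1$ for trivial data and at least $4$ otherwise.

Suppose that $d\geq2$. If $n_j=d$, we may delete $w_j$ and replace $c$ by $c-p_j$. This preserves the weights of admissible subrepresentations. These weights are negative, so some sink remains and the new datum is $\QQ$-stable. The value $\varphi_V(\sigma)$ drops by $2p_j\log|\det A_j|$, which is zero or at least $\log4$. Hence, to study values below $\log4$, it suffices to consider \emph{reduced} data, meaning those with $0<n_j<d$ for all $j$.

For a reduced datum and $u\in[-1,1]^m$, define a weight $\tau_u$ by
$$
\tau_u(w_j)=-u_jp_j,\qquad\tau_u(v)=\frac1d\sum_ju_jp_jn_j.
$$
Let $r_*>0$ be the largest $r\leq1$ such that $\sigma+r\tau_u\in\cone(V)$ for all $u$. By $(*)$,
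\begin{equation}\label{box-eqn}
r_*<1\ \Longrightarrow\ (\sigma-r_*\tau_u)(U_0)=0\text{ for some $u$ and some admissible $U_0$.}
\end{equation}
Fix a geometric model $B=(B_j)$ of $(V,\sigma)$. The matrices $\Pi_j=B_j^TB_j$ are orthogonal projections of rank $n_j$, and $\sum_jp_j\Pi_j=c\Id$. Put
$$
T_u=\sum_ju_jp_j\Big(\Pi_j-\frac{n_j}d\Id\Big),\qquad\omega=\max_u\|T_u\|.
$$
Averaging over $u\in\{\pm1\}^m$ shows that
\begin{equation}\label{avg-eqn}
\omega^2\geq\sum_jp_j^2\,\frac{n_j(d-n_j)}d\geq c.
\end{equation}
By Proposition \ref{one-prop} and $(\ref{model-eqn})$, for $0\leq r\leq r_*$ and all $u,\Sigma',\Sigma''$ we have
\begin{equation}\label{test-eqn}
2\varphi_V(\sigma)\geq-F_B(\sigma+r\tau_u;\Sigma')-F_B(\sigma-r\tau_u;\Sigma'').
\end{equation}
Either term on the right vanishes if its matrix argument is $\Id$.

\begin{proposition}\label{gap-prop}
Every reduced datum has $\varphi_V(\sigma)>1/7$.
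\end{proposition}

\begin{proof}
Suppose first that $r_*<7/10$. Take $u$ and $U_0$ from $(\ref{box-eqn})$, and let $\sigma_0=\sigma-r_*\tau_u$. By $(\ref{test-eqn})$, we have $\varphi_B(\sigma_0)\geq-2\varphi_V(\sigma)>-\infty$. Let $U\subseteq B$ have the dimension vector of $U_0$. It is surjective, since otherwise its source space would generate a subrepresentation of positive $\sigma_0$-weight, contrary to Lemma \ref{dec-lemma}.

In orthonormal bases adapted to $U$, write $B_j=\left(\begin{smallmatrix}B_j'&E_j\\0&B_j''\end{smallmatrix}\right)$. Then $B_j''(B_j'')^T=\Id$ and $B_j'(B_j')^T=\Id-E_jE_j^T$. Lemma \ref{dec-lemma} and $(\ref{cut-eqn})$ give
$$
\varphi_B(\sigma_0)\leq\sum_j(1-r_*u_j)p_j\log\det(\Id-E_jE_j^T)\leq-(1-r_*)\sum_jp_j\|E_j\|^2=(1-r_*)\sigma(U_0).
$$
Hence $\varphi_V(\sigma)\geq(1-r_*)/2>1/7$.

Suppose now that $r_*\geq r:=7/10$, and choose $u$ with $\|T_u\|=\omega$. Let $c',p_j'$ be the exponents of $\sigma'=\sigma\pm r\tau_u$, and let $W=\sum_jp_j'\Pi_j=c'\Id\pm rT_u$. Then $0\prec W\preceq(1+r)c\Id$ and $\tr W=c'd$. The inequality $\log\det M\leq\tr(M-\Id)$ gives the first step of
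$$
F_B(\sigma';c'W^{-1})\leq c'\log\det(W/c')\leq-\frac{r^2\omega^2}{2(1+r)c}.
$$
The second step uses $\log(1+x)\leq x-x^2/(2\max(1,1+x))$. By $(\ref{avg-eqn})$ and $(\ref{test-eqn})$, we conclude that $\varphi_V(\sigma)\geq r^2/(2+2r)=49/340>1/7$.
\end{proof}

\begin{proposition}\label{bound-prop}
Let $\theta>0$. For reduced data with $\varphi_V(\sigma)\leq\log4-\theta$, the numbers $d$, $m$, $c$, and $p_j$ are bounded in terms of $\theta$ alone.
\end{proposition}

\begin{proof}
Choose $0<\zeta<\min(\theta/7,1/10)$, take $\epsilon$ from Theorem \ref{wall-thm}(2), and put $\epsilon_0=\min(1/8,\epsilon/10)$.

\smallskip\noindent
\textbf{Claim 1:} $r_*\geq\epsilon_0$.

Suppose not. Take $u$ and $U_0$ from $(\ref{box-eqn})$, and let $\sigma_0=\sigma-r_*\tau_u$. Let $r\in[r_*,4r_*]$ be largest such that $\sigma_1=\sigma+r\tau_u\in\cone(V)$. Then $\sigma=\sigma_t$ with $t=r_*/(r_*+r)\in[1/5,1/2]$, and $b_0t\geq1$. At $w_j$, the weights $\sigma_0$ and $\sigma_1$ differ by at most $5\epsilon_0p_j$ and have absolute value at least $p_j/2$. So Theorem \ref{wall-thm}(2) applies.

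If $r<4r_*$, then $(*)$ gives an admissible $U_1$ with $\sigma_1(U_1)=0$. Thus $b_1(1-t)\geq1$ and
$$
\varphi_V(\sigma)\geq b_0t\Big(\log\frac1t-5\zeta\Big)+b_1(1-t)\Big(\log\frac1{1-t}-2\zeta\Big)\geq\log4-7\zeta,
$$
because both brackets are positive. If $r=4r_*$, then $t=1/5$, and taking $U_1=0$ gives $\varphi_V(\sigma)\geq\log5-5\zeta$. Both conclusions contradict the hypothesis.

\smallskip\noindent
\textbf{Claim 2:} Let $q_j=\min(n_j,d-n_j)$. Then $N=\sum_jp_jq_j$ is bounded in terms of $\epsilon_0$.

We first show, by an estimate of the kind used in \cite{AGLOW}, that for symmetric $X$ with $\|X\|\leq1$,
\begin{equation}\label{smooth-eqn}
\log\det(B_je^XB_j^T)\leq\tr(\Pi_jX)+2\|(\Id-\Pi_j)X\Pi_j\|^2.
\end{equation}
Let $\psi(s)=\log\det(B_je^{sX}B_j^T)$, and let $\Pi(s)$ be the orthogonal projection onto the image of $e^{sX/2}\Pi_j$. Then $\psi(0)=0$, $\psi'(0)=\tr(\Pi_jX)$, and $\psi''(s)=\|(\Id-\Pi(s))X\Pi(s)\|^2$. The identity
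$$
(\Id-\Pi(s))X\Pi(s)=(\Id-\Pi(s))\,e^{sX/2}\,(\Id-\Pi_j)X\Pi_j\,e^{-sX/2}\,\Pi(s)
$$
gives $\psi''(s)\leq e^{2s}\psi''(0)$ for $s\geq0$. Since $\int_0^1(1-s)e^{2s}ds<2$, inequality $(\ref{smooth-eqn})$ follows.

Let $\Pi_j^\circ$ be one of $\Pi_j$ and $\Id-\Pi_j$, chosen to have rank $q_j$. Let $\Gamma=\sum_jp_j\Pi_j^\circ$, and let $\Lambda\geq1$ be its largest eigenvalue. Then
$$
\sum_jp_j\|(\Id-\Pi_j)X\Pi_j\|^2\leq\tr(\Gamma X^2)\leq\Lambda\|X\|^2.
$$
So $(\ref{smooth-eqn})$ gives $F_B(\sigma+\epsilon_0\tau_u;e^X)\leq\epsilon_0\langle T_u,X\rangle+4\Lambda\|X\|^2$. Choose $u$ with $\|T_u\|=\omega$ and take $X=-T_u/(\omega\sqrt\Lambda)$. By Claim 1 and $(\ref{test-eqn})$, we get $3>2\varphi_V(\sigma)\geq\epsilon_0\omega/\sqrt\Lambda-4$. Thus
\begin{equation}\label{omega-eqn}
\omega^2\leq C_1\Lambda,\qquad C_1=(7/\epsilon_0)^2.
\end{equation}
On the other hand,
$$
\Lambda\leq\omega+N/d,\qquad N\leq2\omega^2,\qquad N/d\leq d^2\omega.
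$$
The first inequality holds because $T_u=\Gamma-(N/d)\Id$ for a suitable choice of signs $u$. The second follows from $(\ref{avg-eqn})$. For the third, choose signs separately for each of the $d^2$ matrix entries. This gives $\sum_jp_j\|\Pi_j-\frac{n_j}d\Id\|\leq d^2\omega$, and each norm here is at least $1/\sqrt2\geq q_j/d$.

If $d\geq4C_1$, then $(\ref{omega-eqn})$ gives $\omega^2\leq C_1\omega+\omega^2/2$, so $\omega\leq2C_1$. If $d<4C_1$, it gives $\omega\leq C_1(1+16C_1^2)$. In both cases $N\leq2\omega^2$ is bounded.

\smallskip\noindent
\textbf{Claim 3:} $d\leq\sum_jq_j$.

Let $E$ be the intersection of the kernels of the $A_j$ with $n_j\leq d/2$, and let $E'$ be the sum of the other kernels. If $d>\sum_jq_j$ then $\dim E>\dim E'$. So $\RR^d=L\oplus H$ for a rational line $L\subseteq E$ and a rational hyperplane $H\supseteq E'$. For each $j$ we have $A_jL\cap A_jH=0$. Thus $V$ is a direct sum of two admissible subrepresentations. Their weights add up to zero, contradicting stability.

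\smallskip
Claims 2 and 3 bound $d$, $m$, and the $p_j$. Finally, $c\leq\sum_jp_j$.
\end{proof}

The last ingredient is a Northcott-type argument for a fixed invariant-theoretic quotient (compare to \cite{Bur}).

\begin{lemma}\label{north-lemma}
Fix $Q$, a dimension vector, and an integer weight $\sigma$ with all $c_i,p_j>0$ that vanishes on this dimension vector. As $V$ ranges over the integral surjective representations, $\varphi_V(\sigma)$ takes finitely many values in $[0,\log4]$.
\end{lemma}

\begin{proof}
Let $G$ be the kernel of $\chi_\sigma(g)=\prod_x\det g(x)^{\sigma(x)}$ in the complex base change group. It is reductive. So its ring of invariants is generated by finitely many semi-invariants $f_l$, whose weights are multiples of $\sigma$. We may take them to have integer coefficients.

In the proof of Lemma \ref{model-lemma} we have $B_\Sigma=g\cdot V$ with $\chi_\sigma(g)=e^{F_V(\sigma;\Sigma)/2}$, and the entries of $B_\Sigma$ are bounded by one. Taking $\Sigma$ nearly optimal shows that the integers $f_l(V)$ are uniformly bounded when $\varphi_V(\sigma)\in[0,\log4]$. So they form only finitely many tuples.

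It remains to see that the tuple determines $\varphi_V(\sigma)$. If two such representations $V,V'$ have the same tuple, their $G$-orbit closures share a point $W$ \cite{MFK}. View $W$ as a real representation of twice the dimension. It lies in the orbit closures of $V\oplus V$ and $V'\oplus V'$ under the real group $\ker\chi_\sigma$. The capacity is invariant under this group and upper semicontinuous, so $\capa(W,\sigma)>0$.

By \cite[Theorems 1 and 2]{CD21}, a representation of positive capacity has a polystable point in its $\ker\chi_\sigma$-orbit closure, and every such point has the same capacity as the representation. A polystable point for $W$ serves for both $V\oplus V$ and $V'\oplus V'$. Hence $2\varphi_V(\sigma)=2\varphi_{V'}(\sigma)$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main-thm}]
By $(\ref{fac-eqn})$ and Proposition \ref{one-prop}, the capacity is the product of the capacities of the factors, each of which is at least $1$. The bound in (2) now follows from Proposition \ref{two-prop}. The datum of $(\ref{epi-eqn})$ has capacity $\inf_{x,y>0}(x+y)^2/(xy)=4$. A factor of capacity less than $4$ has one source, so it is trivial or has the capacity of a reduced datum. Hence Proposition \ref{gap-prop} gives (1).

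For (3), Proposition \ref{bound-prop} and Lemma \ref{north-lemma} show that the capacities of factors take finitely many values in $[1,4-\theta]$. By (1), a datum of capacity below $4$ has at most nine non-trivial factors. So $\spec\cap[1,4-\theta]$ is finite.

Finally, consider the datum of $(\ref{young-eqn})$ and a covariance matrix with variances $x,y$ and correlation $r$. The ratio in $(\ref{cap-eqn})$ equals
$$
\frac{\big(\sqrt{x/y}+\sqrt{y/x}+2r\big)^2}{(1-r^2)^c}.
$$
Its minimum is $y_c$, attained exactly when $x=y$ and $r=-1/(c-1)$. Its value at $x=y$ and $r=0$ is $4$. So $y_c<4$, and the formula for $y_c$ shows that $y_c\to4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{op-thm}]
Assume that $\capa(T)>0$. View $V=(A_a)$ as a surjective representation with one source and one sink, and let $\sigma=(1,-1)$. Then $\capa(T)=e^{\varphi_V(\sigma)}$. By $(\ref{fac-eqn})$, both the gap and the description of capacity $1$ follow from this claim: if $(V,\sigma)$ is $\QQ$-stable, then either $\capa(T)\geq2$, or $n=1$ and exactly one $A_a$ is non-zero, with value $\pm1$.

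If only one $A_a$ is non-zero, it is invertible, and stability forces $n=1$. Then $\capa(T)=A_a^2$ and the claim holds.

Otherwise, say $A_1\neq0$ and $A_2\neq0$. Form the double cover in which the first arrow has label $1$ and all others have label $0$. Let $W$ be the first factor of $\widetilde V$, which is a $\QQ$-stable subrepresentation of weight zero. Suppose that $W$ is supported on one source and one sink. Its two spaces then form a non-zero rational subrepresentation of $V$ of weight zero, so its source space is $\RR^n$. But $A_1$ and $A_2$ map this space non-trivially to different sinks of the cover, a contradiction. So $W$ has two sources or two sinks.

In the first case, $\varphi_W(\widetilde\sigma)\geq\log4$ by Proposition \ref{two-prop}. The second case reduces to the first by transposing the matrices, reversing the arrows, and negating the weight. This preserves stability, as one sees by taking annihilators of subrepresentations, and stability implies surjectivity. It also preserves $\varphi$. Indeed, all weights are $\pm1$, and $\log\det M=\min_{Y\succ0}(\tr(YM-\Id)-\log\det Y)$. So, with $\nu$ the total dimension at the sources, which equals that at the sinks,
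$$
\varphi_W(\widetilde\sigma)=\inf_{\Sigma,Y}\Big(\sum_a\tr\big(Y_{ha}W(a)\Sigma_{ta}W(a)^T\big)-\sum_j\log\det Y_j-\sum_i\log\det\Sigma_i\Big)-\nu,
$$
and this expression is symmetric under transposition.

Now $(\ref{cover-eqn})$, $(\ref{fac-eqn})$, and Proposition \ref{one-prop} give
$$
2\varphi_V(\sigma)\geq\varphi_{\widetilde V}(\widetilde\sigma)\geq\varphi_W(\widetilde\sigma)\geq\log4,
$$
which proves the claim. For any $n$, the Kraus operators $\Id_n$ and $\operatorname{diag}(1,0,\ldots,0)$ give capacity $2$ by Lemma \ref{dec-lemma}.
\end{proof}

\begin{thebibliography}{CDKSY15}

\bibitem[AGLOW18]{AGLOW} Z.~Allen-Zhu, A.~Garg, Y.~Li, R.~Oliveira, and A.~Wigderson, \emph{Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing}, Proc. STOC, 2018.

\bibitem[AJN22]{AJN} V.~Anantharam, V.~Jog, and C.~Nair, \emph{Unifying the Brascamp-Lieb inequality and the entropy power inequality}, IEEE Trans. Inform. Theory \textbf{68} (2022); arXiv:1901.06619.

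\bibitem[BCCT10]{BCCT} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, \emph{Finite bounds for H\"older-Brascamp-Lieb multilinear inequalities}, Math. Res. Lett. \textbf{17} (2010).

\bibitem[Bec75]{Bec} W.~Beckner, \emph{Inequalities in Fourier analysis}, Ann. of Math. \textbf{102} (1975).

\bibitem[BL76]{BL} H.~J. Brascamp and E.~H. Lieb, \emph{Best constants in Young's inequality, its converse, and its generalization to more than three functions}, Adv. Math. \textbf{20} (1976).

\bibitem[Bur92]{Bur} J.-F. Burnol, \emph{Remarques sur la stabilit\'e en arithm\'etique}, Internat. Math. Res. Notices (1992).

\bibitem[CD21]{CD21} C.~Chindris and H.~Derksen, \emph{The capacity of quiver representations and Brascamp-Lieb constants}, Int. Math. Res. Not. (2021); arXiv:1905.04783.

\bibitem[CD23]{CD23} C.~Chindris and H.~Derksen, \emph{The capacity of quiver representations and the Anantharam-Jog-Nair inequality}, arXiv:2306.06790.

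\bibitem[CDKSY15]{CDKSY} M.~Christ, J.~Demmel, N.~Knight, T.~Scanlon, and K.~Yelick, \emph{On H\"older-Brascamp-Lieb inequalities for torsion-free discrete Abelian groups}, arXiv:1510.04190.

\bibitem[GGOW20]{GGOW} A.~Garg, L.~Gurvits, R.~Oliveira, and A.~Wigderson, \emph{Operator scaling: theory and applications}, Found. Comput. Math. \textbf{20} (2020); arXiv:1511.03730.

\bibitem[Hal69]{Hal} P.~R. Halmos, \emph{Two subspaces}, Trans. Amer. Math. Soc. \textbf{144} (1969).

\bibitem[JS95]{JS} G.~Jaeger and A.~Shimony, \emph{Optimal distinction between two non-orthogonal quantum states}, Phys. Lett. A \textbf{197} (1995).

\bibitem[LN24]{LN} C.~W. Lau and C.~Nair, \emph{An entropic inequality in finite Abelian groups analogous to the unified Brascamp-Lieb inequality and the entropy power inequality}, Proc. IEEE ISIT, 2024.

\bibitem[MFK94]{MFK} D.~Mumford, J.~Fogarty, and F.~Kirwan, \emph{Geometric invariant theory}, third ed., Springer, 1994.

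\bibitem[MS24]{MS} T.~Mai and R.~Speicher, \emph{Fuglede-Kadison determinants of matrix-valued semicircular elements and capacity estimates}, arXiv:2406.15922.

\end{thebibliography}

\end{document}
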